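\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\m}{\mathbf m}
\newcommand{\bi}{\mathbf i}
\newcommand{\T}{\mathrm T}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{\bf Sharp stability of the superposition principle\\ over an infinite time horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sehnalov\'a and Korda proved that measure solutions of an infinite-horizon Liouville equation with a time-distributed terminal measure are superpositions of stopped trajectories. We determine what remains of this principle when the equation holds only approximately. Let $L$ be the Lipschitz constant of the dynamics and let $\alpha<L$ be the discount factor. Measures that violate the equation by $\eps$ lie within $O(\eps^\theta)$ of an exact superposition, where $\theta=2\alpha L/(L^2+2\alpha L-\alpha^2)$. This exponent is optimal. It is strictly larger than the Gr\"onwall exponent $\alpha/L$, which is optimal when the initial measure has to be preserved, and we find the optimal trade-off between the two. The case $\eps=0$ is the theorem of Sehnalov\'a and Korda. For polynomial systems on a regularly described compact invariant set, the principle survives when only finitely many test functions are used and the measures are replaced by pseudo-moments. At relaxation order $k$ the error is $O(k^{-2\alpha/(L+\alpha)})$, and this is optimal too. We also obtain the optimal orders for $\alpha\ge L$.
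\end{abstract}

\section{Introduction}

Occupation measures turn questions about the trajectories of $\dot x=f(x)$ into linear problems on measures, constrained by Liouville's equation. The passage back from measures to trajectories is a superposition principle. In their work on extreme events, Sehnalov\'a and Korda \cite[Theorem~1]{SK} prove one for globally Lipschitz $f$ on the time interval $[0,\infty)$: each nonnegative solution of Liouville's equation with a terminal measure comes from an ensemble of trajectories, stopped at finite or infinite times.

The hypothesis of that theorem is never verified in a computation. A moment relaxation imposes the equation on finitely many test functions, and its unknowns need not be moments of measures. This paper asks how far such approximate solutions can be from exact superpositions. The difficulty is that a small error may be amplified exponentially over an unbounded time interval, in competition with the discount.

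For exact solutions, superposition principles are known far beyond the Lipschitz setting. They go back to Smirnov \cite{Smirnov} and Ambrosio \cite{Ambrosio}, and in optimal control to duality arguments such as Vinter's \cite{Vinter}. Recent versions cover locally normal currents \cite{ARV}, singular fluxes \cite{ARS}, reaction terms \cite{AS} and scalar systems with blow-up \cite{Sehnalova}. These results represent a solution by curves of the equation that it solves. They give no rate for its distance to the trajectories of a nearby equation.

Rates are known for the optimal values of moment relaxations of discounted control problems. Korda, Henrion and Jones \cite{KHJ} obtained $O(1/\log\log k)$. Schlosser, Tacchi and Lazarev \cite{STL} improved this to $O(1/\log k)$, and to a negative power of $k$ under further assumptions. Optimal rates for static polynomial optimization are given in \cite{Blomenhofer}. A classical fact is also relevant: the value function of a discounted problem is H\"older continuous with exponent $\alpha/L$ when $\alpha<L$ \cite[Chapter~III]{BCD}. This suggests an error of order $\eps^{\alpha/L}$ in the superposition principle.

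Our main contribution is that $\alpha/L$ is not the true exponent. The following table gives the exact worst-case order of the bounded Lipschitz distance to the set of superpositions.
\[
\begin{array}{l|c|c|c}
 & \alpha<L & \alpha=L & \alpha>L\\ \hline
\text{defect $\eps$, initial measure preserved} & \eps^{\alpha/L} & \eps\log(1/\eps) & \eps\\[2pt]
\text{defect $\eps$} & \eps^{2\alpha L/(L^2+2\alpha L-\alpha^2)} & \eps\log(1/\eps) & \eps\\[2pt]
\text{relaxation of order $k$} & k^{-2\alpha/(L+\alpha)} & \sqrt{\log k}/k & 1/k
\end{array}
\]
For $\alpha=L/2$ the three exponents are $1/2$, $4/7$ and $2/3$. The upper bounds in the first row are what the classical H\"older estimate predicts. To our knowledge, the last two rows and their optimality are new. The upper bounds are Theorems~\ref{thm:stab} and~\ref{thm:moment}. The lower bounds, in Theorem~\ref{thm:sharp}, are all realized by one explicit planar polynomial system.

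The proofs have three ingredients. First, following the duality approach of \cite{Vinter}, we reduce the problem to the construction of an auxiliary function. Second, we build this function from a backward value function at early times and a forward one at late times, and optimize the switching time. Ordered pairs of forward and backward value functions are familiar from weak KAM theory, see e.g.\ \cite{Bernard}, and H\"older estimates for shadowing are studied in \cite{Tikhomirov}. Third, we turn pseudo-moments into measures with a squared kernel. Such kernels are used in static optimization \cite{FF,GKV}, as are analytic sums of squares \cite{ZG}. We combine the kernel with a commutator estimate in the spirit of DiPerna and Lions \cite{DL}.

\subsection{Outline}
Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:stab} proves the stability theorem and recovers the result of \cite{SK}. Section~\ref{sec:moment} treats moment relaxations and applies the result to extreme values. Section~\ref{sec:examples} contains the examples that prove optimality. Two technical proofs are deferred to the appendices.

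\subsection{Notations}
The Euclidean norm is $\|\cdot\|$, and $u_\pm=\max\{\pm u,0\}$. We write $\delta_x$ for a Dirac measure and $\mathcal P(A)$ for the Borel probability measures on $A$. For a function $u$ and a finite signed measure $\zeta$ we set
\[
\|u\|_\BL=\max\{\sup|u|,\operatorname{Lip}u\},\qquad
\|\zeta\|_*=\sup\Big\{\int u\,d\zeta \;:\; \|u\|_\BL\le1\Big\}.
\]
Multi-indices are denoted by $\bi$. The positive constants $C,c$ may change from line to line. They depend only on $\alpha$, on the system and on fixed polynomial data, and never on the measures, on $\eps$, on $k$ or on the auxiliary parameters $\kappa,r,\sigma,h$.

\section{Problem statement}\label{sec:problem}

\begin{assumption}\label{ass:flow}
The field $f:\R^n\to\R^n$ is globally Lipschitz, with flow $\Phi_t$. The set $\Omega\subset\R^n$ is nonempty and closed, $\Phi_t(\Omega)=\Omega$ for all $t\in\R$, and for some $M\ge1$ and $L>0$,
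\[
\|\Phi_t(x)-\Phi_t(x')\|\le Me^{L|t|}\|x-x'\|\qquad(x,x'\in\Omega,\ t\in\R).
\]
\end{assumption}

This assumption is in force throughout. If $f$ is only given on a closed set $\X$ and is $L$-Lipschitz there, as in \cite{SK}, we extend it by Kirszbraun's theorem and take $\Omega=\R^n$ and $M=1$. For the compactified polynomial system of \cite{SK}, one can take $\Omega$ to be the Poincar\'e hemisphere.

Fix $\alpha>0$. As in \cite{SK}, we replace time by the clock $s=e^{-\alpha t}$. Put $N=n+1$, $z=(s,x)\in\R^N$ and
\[
F(z)=(-\alpha s,f(x)),\qquad \Psi_t(z)=(e^{-\alpha t}s,\Phi_t(x)),\qquad \cL\phi=F\cdot\nabla\phi-\alpha\phi .
\]

\begin{definition}[Triples and defect]
A \emph{triple} $\m=(\mu_0,\nu,\nu_\T)$ consists of three finite nonnegative measures on $\R^N$. It is a triple \emph{on $\Omega$} if $\mu_0\in\mathcal P(\{1\}\times\Omega)$ and $\nu,\nu_\T$ are carried by $[0,1]\times\Omega$. Its \emph{defect} is then the supremum of
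\begin{equation}\label{eq:res}
\Big|\int\cL\phi\,d\nu+\int\phi\,d\mu_0-\int\phi\,d\nu_\T\Big|
\end{equation}
over $\phi\in C^1_c(\R^N)$ with $\|\phi\|_\BL\le1$.
\end{definition}

Thus the defect vanishes exactly when the discounted Liouville equation holds. For $h=(h_0,h_1,h_2)$ bounded and continuous, write $\langle\m,h\rangle=\int h_0\,d\mu_0+\int h_1\,d\nu+\int h_2\,d\nu_\T$. For $x\in\Omega$ and $\tau\in[0,\infty]$, let
\[
J_h(x,\tau)=h_0(1,x)+\int_0^\tau e^{-\alpha t}h_1(\Psi_t(1,x))\,dt+e^{-\alpha\tau}h_2(\Psi_\tau(1,x)),
\]
where the last term is zero if $\tau=\infty$. This function is bounded and continuous.

\begin{definition}[Ensembles]
An \emph{ensemble} is a measure $\eta\in\mathcal P(\Omega\times[0,\infty])$, that is, a joint law of an initial state and a stopping time. Its \emph{superposition} is the triple $\m^\eta=(\mu_0^\eta,\nu^\eta,\nu_\T^\eta)$ defined by $\langle\m^\eta,h\rangle=\int J_h\,d\eta$.
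\end{definition}

We compare triples by
\[
d_w(\m,\m')=w\|\mu_0-\mu_0'\|_*+\|\nu-\nu'\|_*+\|\nu_\T-\nu_\T'\|_*\quad(w\ge1),\qquad d=d_1 .
\]
The problem is to bound $\inf_\eta d(\m,\m^\eta)$ when $\m$ solves the equation approximately. The answer is expressed through
\[
a=\frac\alpha L,\qquad p=1+\frac1a,\qquad \theta=\frac{2a}{1+2a-a^2}\quad(\text{for }a<1),
\]
and, for $0<r\le 1$, through
\[
\omega(r)=\begin{cases}r^a,&a<1,\\ r\log(e/r),&a=1,\\ r,&a>1,\end{cases}
\qquad
\Delta(r)=\begin{cases}r^{2a/(1+a)},&a<1,\\ r\sqrt{\log(e/r)},&a=1,\\ r,&a>1.\end{cases}
\]
We set $\omega(0)=0$ and $\omega=1$ on $[1,\infty)$. Then $\omega$ is concave and nondecreasing, and $\omega(rr')\le\omega(r)\omega(r')$ for $r,r'\le1$. We have $a<\theta<1$ when $a<1$. Direct computation, splitting the integral at $t=L^{-1}\log(1/r)$, gives
\begin{equation}\label{eq:Delta}
\Delta(r)=\Big(\frac r{\omega(r)}\Big)^{1/p}\omega(r),\qquad
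c\,\omega(r)\le I(r):=\int_0^\infty e^{-\alpha t}\min\{1,re^{Lt}\}\,dt\le C\omega(r).
\end{equation}

\subsection{An illustrative example}
The following calculation explains the exponents; it is not used in the proofs. Let $a<1$, and consider a curve that solves the ODE except for one jump of size $\xi$ at time $T$. With $\sigma=e^{-\alpha T}$, its defect is about $\sigma\xi$.

Continuing the incoming piece forward costs at most about $\sigma\xi^a$. Continuing the outgoing piece backward costs at most about $\xi e^{LT}=\xi\sigma^{-1/a}$. We may choose the cheaper option, so the worst jump time makes the two costs equal. Their common value is $\eps^\theta$ if $\sigma\xi=\eps$, and $k^{-2a/(1+a)}$ if $\xi=1/k$.

\section{Stability of the superposition principle}\label{sec:stab}

\begin{theorem}[Stable superposition principle]\label{thm:stab}
Let $\m$ be a triple on $\Omega$ with defect at most $\eps\in[0,1]$.
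\begin{enumerate}
\item[(a)] There is an ensemble $\eta$ with $\mu_0^\eta=\mu_0$ and $d(\m,\m^\eta)\le C\omega(\eps)$.
\item[(b)] Suppose that $\alpha<L$, that $f$ is bounded on $\Omega$ and that $\eps>0$. Then there is an ensemble with
\[
d(\m,\m^\eta)\le C\eps^\theta .
\]
More precisely, for every $\kappa\in[\eps,\eps^\theta]$ there is an ensemble with
\[
\|\mu_0-\mu_0^\eta\|_*\le C\kappa,\qquad d(\m,\m^\eta)\le C\,\eps^a(\eps/\kappa)^{(1-a)/p}.
\]
\end{enumerate}
\end{theorem}

The first claim of (b) is the case $\kappa=\eps^\theta$ of the second, because $a+(1-\theta)(1-a)/p=\theta$.

\begin{remark}[State constraints]\label{rem:constraints}
If $\nu$ is carried by $[0,1]\times\X$ for a closed set $\X$, then
\[
\int\min\{1,\dist(x,\X)\}\,d\nu^\eta\le d(\m,\m^\eta).
\]
For $\eps>0$ one cannot require the trajectories to stay in $\X$ with constants independent of $\X$. Indeed, take $f=1$ and $\X=\R\setminus(1,1+\eps)$. A curve from $0$ that jumps over the gap has defect at most $\eps$, while every trajectory from $0$ that stays in $\X$ stops by time $1$.
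\end{remark}

\subsection{Duality}
Let $\mathcal H_w$ be the set of all $h$ with $\|h_0\|_\BL\le w$, $\|h_1\|_\BL\le1$ and $\|h_2\|_\BL\le1$.

\begin{lemma}\label{lem:minimax}
For every triple $\m$ and every nonempty convex set $\mathcal E$ of ensembles,
\[
\inf_{\eta\in\mathcal E}d_w(\m,\m^\eta)=\max_{h\in\mathcal H_w}\Big(\langle\m,h\rangle-\sup_{\eta\in\mathcal E}\int J_h\,d\eta\Big).
\]
\end{lemma}

\begin{proof}
We have $d_w(\m,\m^\eta)=\max_{h\in\mathcal H_w}\langle\m-\m^\eta,h\rangle$. The set $\mathcal H_w$ is convex, and compact and metrizable for locally uniform convergence. The pairing is affine in each variable, and continuous in $h$ by dominated convergence. These are the hypotheses of the minimax theorem of Kneser and Fan \cite{Fan}, which allows us to exchange the infimum and the maximum.
\end{proof}

The next lemma admits Lipschitz test functions. Put $S=[-2,2]\times\R^n$.

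\begin{lemma}\label{lem:test}
Let $\m$ be a triple on $\Omega$ with defect at most $\eps$. Let $U$ be bounded and Lipschitz on $\R^N$. Let $G:\R^N\to\R$ be upper semicontinuous and bounded on $[0,1]\times\Omega$, with $\cL U\le G$ a.e.\ on $S$. Then
\[
\int U\,d\nu_\T\le\int U\,d\mu_0+\int G\,d\nu+\eps\|U\|_\BL .
\]
\end{lemma}

\begin{proof}
Let $U_j$ be the mollification of $U$ at scale $1/j$. Let $\zeta_A(z)=\zeta(z/A)$, where $\zeta\in C^1_c(\R^N)$ has values in $[0,1]$ and equals $1$ near $0$. We insert $\phi=\zeta_AU_j$ in \eqref{eq:res}. For $A\ge1$ its norm is at most $(1+C/A)\|U\|_\BL$, and $\cL\phi=\zeta_A\cL U_j+U_jF\cdot\nabla\zeta_A$.

Since $F$ is continuous, $\cL U_j$ differs from the mollification of $\cL U$ by a quantity that tends to zero locally uniformly. By upper semicontinuity and Fatou's lemma, $\limsup_j\int\zeta_A\cL U_j\,d\nu\le\int\zeta_AG\,d\nu$. Now let $A\to\infty$. Since $F$ grows at most linearly, $F\cdot\nabla\zeta_A$ tends to zero pointwise and boundedly. Dominated convergence finishes the proof.
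\end{proof}

\subsection{The auxiliary function}
Take $r,\sigma\in(0,1]$ and set
\[
w=\sigma^p\,\frac{\omega(r)}r,\qquad \hat s=\max\{s,\sigma\},\qquad \Lambda(s)=w\,\hat s^{-p}.
\]
The largest value of $\Lambda$ is $\omega(r)/r$. We consider two cases, and in each we associate with $h\in\mathcal H_w$ a function $m$ on $\Omega$.
\begin{itemize}
\item[(F)] \emph{Forward case:} $\sigma=1$. Here $m(x)=\max_\tau J_h(x,\tau)$.
\item[(T)] \emph{Two-sided case:} $\alpha\le L$, $f$ is bounded on $\Omega$, $\sigma\le1/2$ and $w\ge1$. Here $m$ is the constant $\sup_{\Omega\times[0,\infty]}J_h$.
\end{itemize}
In case (T) we have $p\ge2$ and $\sigma\ge\sigma^p\ge r/\omega(r)\ge r$. Hence, in both cases,
\begin{equation}\label{eq:params}
w\ge1,\qquad r\le\sigma,\qquad r\le wr/\sigma\le\sigma\omega(r),\qquad |m|\le Cw.
\end{equation}

\begin{proposition}\label{prop:aux}
In either case, for every $h\in\mathcal H_w$ there is a function $W$ on $\R^N$ such that
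\begin{enumerate}
\item[(i)] $\|W\|_\BL\le C\omega(r)/r$, and $\|\nabla W\|\le C\Lambda(s)$ a.e.\ on $S$;
\item[(ii)] $\cL W+h_1\le C\big(\Lambda(s)\dist(x,\Omega)+\omega(r)\mathbf 1_{\{s\le2\sigma\}}\big)$ a.e.\ on $S$;
\item[(iii)] $W\ge h_2-Cw(s-1)_+$ on $S$;
\item[(iv)] $W(z)+h_0(z)\le m(x_0)+C(w/\sigma)\|z-(1,x_0)\|$ for all $z\in\R^N$ and $x_0\in\Omega$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:aux}. The gain over the Gr\"onwall exponent comes from (ii). On $\Omega$, the error $\omega(r)$ occurs only at late times, and these carry occupation mass of order $\sigma$.

\subsection{Proof of Theorem~\ref{thm:stab}}
In case (F), let $\mathcal E$ be the set of ensembles with $\mu_0^\eta=\mu_0$. In case (T), let it be the set of all ensembles. In both cases
\[
\sup_{\eta\in\mathcal E}\int J_h\,d\eta=\int m(x)\,d\mu_0 .
\]
In case (F), this follows by choosing a nearly optimal $\tau(x)$ measurably from a countable dense set.

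\paragraph{Mass at late times.}
The function $U(z)=\sigma/(\sigma+|s|)$ satisfies $\cL U=-\alpha U^2$ a.e.\ and $\|U\|_\BL\le1/\sigma$. Lemma~\ref{lem:test} gives $\alpha\int U^2d\nu\le\sigma+\eps/\sigma$. Since $U\ge1/3$ for $0\le s\le2\sigma$,
\[
\nu(\{s\le2\sigma\})\le C(\sigma+\eps/\sigma).
\]

\paragraph{The basic estimate.}
Let $h\in\mathcal H_w$. Apply Lemma~\ref{lem:test} to $W$, with $G$ given by Proposition~\ref{prop:aux}(ii), and use (i), (iii) and (iv). We obtain
\[
\langle\m,h\rangle\le\int m\,d\mu_0+C\omega(r)\,\nu(\{s\le2\sigma\})+C\eps\,\omega(r)/r .
\]
Since $r\le\sigma$, Lemma~\ref{lem:minimax} yields
\begin{equation}\label{eq:basic}
\inf_{\eta\in\mathcal E}d_w(\m,\m^\eta)\le C\,\omega(r)\,(\sigma+\eps/r).
\end{equation}

\paragraph{Part (a).}
Use case (F) and $d\le d_w$. If $\eps>0$, take $r=\eps$. If $\eps=0$, letting $r\to0$ shows that $\inf_{\mathcal E}d(\m,\m^\eta)=0$. This infimum is attained, because $\mathcal E$ is tight and weakly closed and $\eta\mapsto d(\m,\m^\eta)$ is lower semicontinuous.

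\paragraph{Part (b).}
Take $\sigma=(\eps/\kappa)^{1/p}$ and $r=\eps/\sigma\le1$. Then
\[
\sigma\omega(r)=\eps^a(\eps/\kappa)^{(1-a)/p},\qquad w=\sigma\omega(r)/\kappa .
\]
The weight $w$ decreases in $\kappa$ and equals $1$ at $\kappa=\eps^\theta$, so $w\ge1$. If $\sigma>1/2$, the claim follows from (a). Otherwise we are in case (T), and \eqref{eq:basic} gives an ensemble with $d_w(\m,\m^\eta)\le C\sigma\omega(r)=Cw\kappa$. Both bounds follow. \qed

\subsection{Exact solutions}
We check that Theorem~\ref{thm:stab} contains the theorem of \cite{SK}, in which the measures are not assumed finite.

\begin{corollary}[{\cite[Theorem~1]{SK}}]
Let $f$ be globally Lipschitz on a closed set $\X$, let $\X_0\subset\X$ be compact, and let $\mu_0\in\mathcal P(\{0\}\times\X_0)$. Let $\mu,\mu_\T$ be nonnegative Radon measures on $[0,\infty)\times\X$ such that
\[
\int(\partial_t\phi+f\cdot\nabla_x\phi)\,d\mu+\int\phi\,d\mu_0-\int\phi\,d\mu_\T=0\qquad\text{for all }\phi\in C^1_c([0,\infty)\times\R^n).
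\]
Then $\mu_0,\mu,\mu_\T$ are the initial, occupation and terminal measures of a probability distribution on trajectories that start in $\X_0$ and stay in $\X$ up to their finite or infinite stopping times.
\end{corollary}

\begin{proof}
Extend $f$ and take $\Omega=\R^n$. For small $c>0$, the function $t+c\log(1+\|x\|^2)$ is nondecreasing along trajectories. Let $\zeta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Testing with $e^{-\alpha t}\zeta(t+c\log(1+\|x\|^2)-A)$ and letting $A\to\infty$ gives
\[
\alpha\int e^{-\alpha t}d\mu+\int e^{-\alpha t}d\mu_\T\le1 .
\]
So the images of $\mu_0$, $e^{-\alpha t}\mu$ and $e^{-\alpha t}\mu_\T$ under $(t,x)\mapsto(e^{-\alpha t},x)$ form a triple $\m$ on $\Omega$. Testing with $e^{-\alpha t}\phi(e^{-\alpha t},x)\zeta(t-A)$, for $\phi\in C_c^1(\R^N)$, and letting $A\to\infty$ shows that its defect is zero.

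Theorem~\ref{thm:stab}(a) gives $\m=\m^\eta$. Undoing the change of variables and the discount gives the representation. By Remark~\ref{rem:constraints}, almost every trajectory lies in $\X$ at almost every time before it stops. Since it starts in $\X_0$ and $\X$ is closed, it lies in $\X$ at all times up to its stopping time.
\end{proof}

\section{Superposition at a finite relaxation order}\label{sec:moment}

\subsection{Moment relaxations}

\begin{assumption}\label{ass:poly}
The field $f$ agrees on $[-2,2]^n$ with a polynomial field. Moreover,
\[
\Omega=\{g_i\ge0,\ i\in\mathcal I\},\qquad \X_0=\Omega\cap\{g_i\ge0,\ i\in\mathcal I_0\}\ne\varnothing
\]
for finitely many polynomials $g_i$. The polynomials $1-x_1^2,\dots,1-x_n^2$ are among those indexed by $\mathcal I$.
\end{assumption}

This assumption is in force throughout the section. By the \L ojasiewicz inequality, there is $\gamma\in(0,1]$ such that, on $[-2,2]^n$,
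\begin{equation}\label{eq:loj}
\dist(x,\Omega)\le C\Big(\sum_{i\in\mathcal I}g_i(x)_-\Big)^\gamma,\qquad
\dist(x,\X_0)\le C\Big(\sum_{i\in\mathcal I\cup\mathcal I_0}g_i(x)_-\Big)^\gamma .
\end{equation}
We call the description of $\Omega$ \emph{regular} if the first inequality holds with exponent $1$. The usual descriptions of a cube, a ball, a sphere and a hemisphere are regular. For the hemisphere of \cite{SK}, the localizing constraints for $1-x_j^2$ below follow from those for the sphere.

\begin{definition}[Feasible points]
A \emph{feasible point of order $k$} consists of linear functionals $\ell_0,\ell,\ell_\T$ on the polynomials in $z$ of degree at most $2k$, with the following properties.
\begin{itemize}
\item Each is nonnegative on every polynomial $gu^2$ of degree at most $2k$, where $g$ is $1$, $s(1-s)$ or $g_i$ with $i\in\mathcal I$. For $\ell_0$ this also holds with $i\in\mathcal I_0$.
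\item We have $\ell_0(1)=1$, and $\ell_0(P)=\ell_0(P(1,\cdot))$ for all $P$.
\item We have $\ell(\cL\phi)+\ell_0(\phi)-\ell_\T(\phi)=0$ whenever $\phi$ and $\cL\phi$ have degree at most $2k$. Here $\cL$ is formed with the polynomial field.
\end{itemize}
\end{definition}

To compare such functionals with measures, we round them. Fix a real Schwartz function $q$ on $\R^N$ with $\int q^2=1$ whose Fourier transform is supported in $[-\frac12,\frac12]^N$. Put
\[
\lambda=\frac{k}{48N},\qquad q_z(y)=\lambda^{N/2}q(\lambda(z-y)),
\]
and let $\pi_z$ be the Taylor polynomial of $q_z$ at $y=0$ of degree $\lfloor k/2\rfloor$. From now on the functionals act on the variable $y\in\R^N$. The \emph{rounded triple} $\m_k$ has the nonnegative densities
\[
\rho_0(z)=\ell_0(\pi_z^2),\qquad \rho(z)=\ell(\pi_z^2),\qquad \rho_\T(z)=\ell_\T(\pi_z^2).
\]
Let $Q=[-2,2]^N$.

\begin{theorem}[Superposition principle for pseudo-moments]\label{thm:moment}
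For all large $k$, every feasible point of order $k$ has the following properties.
\begin{enumerate}
\item[(a)] Let $P$ be a fixed polynomial and $\widetilde P$ a fixed bounded Lipschitz function equal to $P$ on $Q$. Then $|\ell(P)-\int\widetilde P\rho\,dz|\le C/k$, and likewise for $\ell_0$ and $\ell_\T$. If the functionals are given by a triple $\m$ on $\Omega$, then $d(\m,\m_k)\le C/k$.
\item[(b)] There is an ensemble carried by $\X_0\times[0,\infty]$ with $d(\m_k,\m^\eta)\le C\omega(k^{-\gamma})$.
\item[(c)] If the description of $\Omega$ is regular, there is an ensemble with
\[
d(\m_k,\m^\eta)\le C\Delta(1/k).
\]
For $\alpha<L$ this bound is $Ck^{-2\alpha/(L+\alpha)}$.
\end{enumerate}
\end{theorem}

Part (b) is the forward estimate, which we need in Section~\ref{sec:extreme}. The main statement is (c). The properties of the rounding are collected in the next lemma, which is proved in Appendix~\ref{app:round}.

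\begin{lemma}\label{lem:round}
Fix $D\ge2$, at least as large as the degrees of $f$ and of all $g_i$. For large $k$ and every feasible point of order $k$, there is a function $R\ge\rho$ with the following properties.
\begin{enumerate}
\item[(i)] For every fixed polynomial $P$ of degree at most $D$,
\[
|\ell(P\pi_z^2)-P(z)\rho(z)|\le\frac Ck(1+\|z\|)^DR(z),\qquad \int\ell(P\pi_z^2)\,dz=\ell(P)+O(k^{-3}).
\]
\item[(ii)] $\int R\le C$ and $\int_{Q^c}(1+\|z\|)^DR\le Ck^{-3}$.
\item[(iii)] If $\ell$ is given by a measure $\nu$ on $[0,1]\times\Omega$, then $\|\nu-\rho\,dz\|_*\le C/k$.
\item[(iv)] If $W$ is bounded and Lipschitz, the polynomial $\phi=\int W(z)\pi_z^2\,dz$ satisfies
\[
\ell(F\cdot\nabla\phi)=\int\nabla W(z)\cdot\ell(F\pi_z^2)\,dz+O(k^{-3}\|W\|_\BL).
\]
\item[(v)] The marginal $\bar R(s)=\int R(s,x)\,dx$ satisfies $\bar R\le C$ and $\int_{-\infty}^0\bar R\le C/k$.
\end{enumerate}
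Statements (i)--(iii) also hold for $\ell_0$ and $\ell_\T$, with functions $R_0\ge\rho_0$ and $R_\T\ge\rho_\T$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Part (a) follows from Lemma~\ref{lem:round}(i)--(iii), with $D\ge\deg P$.

For (b), take $r=k^{-\gamma}$, $\X_*=\X_0$ and case (F). For (c), take $r=1/k$, $\X_*=\Omega$ and $\sigma=(r/\omega(r))^{1/p}$, so that $w=1$. This is case (F) if $\alpha>L$, and case (T) for large $k$ if $\alpha\le L$. By \eqref{eq:Delta} and Lemma~\ref{lem:minimax}, applied to $\mathcal E=\mathcal P(\X_*\times[0,\infty])$, it suffices to prove
\begin{equation}\label{eq:goal}
\langle\m_k,h\rangle\le\sup_{\X_*}m+C\sigma\omega(r)\qquad(h\in\mathcal H_w).
\end{equation}

\paragraph{Supports.}
If $g$ is one of the constraints, then $\ell(g\pi_z^2)\ge0$, so Lemma~\ref{lem:round}(i) gives $g_-\rho\le CR/k$ on $Q$. The same holds for $\ell_\T$ and $\ell_0$, and for $\ell_0$ we may also take $g=\pm(s-1)$. We combine this with \eqref{eq:loj} and the inequality $u^\gamma\le k^{-\gamma}(1+ku)$, using exponent $1$ in (c). On $Q$ we obtain
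\begin{equation}\label{eq:supports}
\dist(x,\Omega)\,\rho\le CrR,\qquad (s-1)_+\,\rho_\T\le CrR_\T,\qquad \dist(z,\{1\}\times\X_*)\,\rho_0\le CrR_0 .
\end{equation}

\paragraph{Testing the equation.}
Take $W$ from Proposition~\ref{prop:aux}. Both $\|W\|_\BL$ and $w$ are at most $Ck$, so by Lemma~\ref{lem:round}(ii) all integrals over $Q^c$ below contribute $O(k^{-2})$. The polynomial $\phi=\int W(z)\pi_z^2\,dz$ has degree at most $k$, so it is an allowed test function. By Lemma~\ref{lem:round}(iv), then (i) applied to the components of $F$, and Proposition~\ref{prop:aux}(i),
\begin{equation}\label{eq:tested}
\int_QW\rho_\T\le\int_QW\rho_0+\int_Q(\cL W)\rho+\frac Ck\int_Q\Lambda R+\frac C{k^2}.
\end{equation}
Since $p>1$ and $\sigma\ge r\ge1/k$, Lemma~\ref{lem:round}(v) gives
\[
\int_Q\Lambda R\le C\sigma\,\frac{\omega(r)}r,\qquad \int_{\{s\le2\sigma\}}\rho\le C\sigma .
\]
So the third term on the right of \eqref{eq:tested} is at most $C\sigma\omega(r)$. By Proposition~\ref{prop:aux}(ii)--(iv) and \eqref{eq:supports},
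\begin{gather*}
\int_Q(\cL W+h_1)\rho\le C\sigma\omega(r),\qquad \int_Q(h_2-W)\rho_\T\le Cwr,\\
\int_Q(W+h_0)\rho_0\le\Big(\sup_{\X_*}m\Big)\int_Q\rho_0+\frac{Cwr}\sigma .
\end{gather*}
Finally, $\int_Q\rho_0=1+O(k^{-3})$. Adding these estimates to \eqref{eq:tested} and using \eqref{eq:params} proves \eqref{eq:goal}.
\end{proof}

\subsection{Getting the extreme value}\label{sec:extreme}
Let $P(x)$ be a polynomial and let $P^\star=\sup\{P(\Phi_t(x)):x\in\X_0,\ t\ge0\}$. As in \cite{SK}, let $\beta_k(b)$ be the supremum of $\ell_\T(1)$ over feasible points of order $k$ that also satisfy the localizing constraints $b-P\ge0$ for $\ell$ and $P-b\ge0$ for $\ell_\T$. Fix $b_-\in P(\X_0)$ and $b_+\ge P^\star$.

Convergence of the bisection on $b$ is left open in \cite{SK}. Consider the following variant. At each order $k$, restart from $[b_-,b_+]$. Move the lower end to the midpoint $b$ if $\beta_k(b)>t_k$, and move the upper end there otherwise. Stop when the length is at most $1/k$, and call the upper end $b_k$.

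\begin{corollary}
For large $k$ and all $b>P^\star$, we have $\beta_k(b)\le C\omega(k^{-\gamma})/(b-P^\star)$. If the thresholds $t_k>0$ satisfy $t_k\to0$ and $\omega(k^{-\gamma})/t_k\to0$, then $b_k\to P^\star$. The choice $t_k=1/\log k$ works for every system.
\end{corollary}

\begin{proof}
By the localizing constraint and Theorem~\ref{thm:moment}(a),(b),
\[
(b-P^\star)\ell_\T(1)\le\ell_\T(P-P^\star)\le\int(P-P^\star)\,d\nu^\eta_\T+C\omega(k^{-\gamma})\le C\omega(k^{-\gamma}).
\]
Hence the lower end never exceeds $P^\star+C\omega(k^{-\gamma})/t_k$, and $\limsup b_k\le P^\star$.

Given $\delta>0$, choose a trajectory from $\X_0$ on which $P\ge P^\star-\delta$ at some finite time $\tau$. For $b\le P^\star-\delta$, stopping it when $P\ge b$ first holds shows that $\beta_k(b)\ge e^{-\alpha\tau}$. This exceeds $t_k$ for large $k$, and then $b_k>P^\star-\delta$.
\end{proof}

The numbers $b_k$ need not be upper bounds, so this does not address the conjecture of \cite{SK} on upper semicomputability.

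\section{Examples}\label{sec:examples}

Let $\alpha,L>0$ be arbitrary and put $\alpha_0=\min\{\alpha,L\}/8$. On $\Omega=\X_0=[-1,1]^2$, described regularly by $1-x_1^2\ge0$ and $1-x_2^2\ge0$, consider
\begin{equation}\label{eq:example}
\dot x_1=Lx_2\,v(x_1),\qquad \dot x_2=\alpha_0(1-x_2^2),\qquad v(u)=u(1-u^2)^2 .
\end{equation}
The square is invariant in both time directions. Near $x_1=0$, the flow contracts the first coordinate while $x_2<0$ and expands it afterwards.

The field is $L$-Lipschitz on the square. Indeed, its Jacobian divided by $L$ is upper triangular, with diagonal entries $A_1=x_2v'(x_1)$ and $A_2=-2\alpha_0x_2/L$ and with off-diagonal entry $v(x_1)$. Here $|A_2|\le1/4$, so this matrix has norm at most $1$ if $v^2\le(1-A_1^2)(1-A_2^2)$. With $u=x_1^2$, we have $v'=1-6u+5u^2\in[-4/5,1]$. Therefore
\[
(1-A_1^2)(1-A_2^2)\ge\tfrac{15}{16}(1-v'^2)\ge\tfrac3{16}\,u(6-5u)\ge u(1-u)^4=v^2 .
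\]
After modifying the field outside $[-2,2]^2$, Assumptions~\ref{ass:flow} and~\ref{ass:poly} hold with $M=1$.

\begin{theorem}[Optimality]\label{thm:sharp}
For the system \eqref{eq:example} there is $c>0$ such that the following hold for all small $\eps>0$ and all large $k$.
\begin{enumerate}
\item[(a)] Some triple $\m$ on $\Omega$ with defect at most $\eps$ satisfies $d(\m,\m^\eta)\ge c\,\omega(\eps)$ for all ensembles with $\mu_0^\eta=\mu_0$. If $\alpha\ge L$, some such triple satisfies this for all ensembles.
\item[(b)] Let $\alpha<L$ and $\kappa\in[\eps,\eps^\theta]$. Some triple $\m$ on $\Omega$ with defect at most $\eps$ satisfies
\[
d(\m,\m^\eta)\ge c\,\eps^a(\eps/\kappa)^{(1-a)/p}\qquad\text{whenever }\|\mu_0-\mu_0^\eta\|_*\le c\kappa .
\]
In particular, for $\kappa=\eps^\theta$ it satisfies $d(\m,\m^\eta)\ge c\,\eps^\theta$ for all ensembles.
\item[(c)] Some triple $\m$ on $\Omega$, whose moments form a feasible point of order $k$, satisfies $d(\m,\m^\eta)\ge c\,\Delta(1/k)$ for all ensembles.
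\end{enumerate}
\end{theorem}

For (c) we need a jump that polynomials do not detect.

\begin{lemma}\label{lem:match}
Let $0<\xi\le1/(8k)$. There are $\mathsf p^\pm\in\mathcal P([-1,1])$ with equal moments up to degree $2k$ such that $\mathsf p^+(\{\xi\})\ge1/3$ and $\int|u|\,d\mathsf p^-\le4k\xi^2$.
\end{lemma}

\begin{proof}
Let $O$ be an odd polynomial of degree less than $2k$. Bernstein's inequality gives $|O(u)|\le4k|u|\max_{[-1,1]}|O|$ for $|u|\le1/2$. Hence the maximum is attained on $A=\{1/(8k)\le|u|\le1\}$, and $|\xi O(\xi)|\le4k\xi^2\max_A|O|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\zeta$ on $A$, of total variation at most $4k\xi^2$, with $\xi O(\xi)=\int O\,d\zeta$ for all such $O$.

Let $\tilde\zeta$ be the even part of the measure $u^{-1}\zeta(du)$. Then $|\tilde\zeta|(A)\le32k^2\xi^2\le1/2$ and $\int|u|\,d|\tilde\zeta|\le4k\xi^2$. The even part of a polynomial $P$ of degree at most $2k$ has the form $P(0)+uO(u)$, so
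\[
\tfrac12\big(P(\xi)+P(-\xi)\big)-P(0)=\int(P-P(0))\,d\tilde\zeta .
\]
Thus the nonnegative measures $\frac12(\delta_\xi+\delta_{-\xi})+\tilde\zeta_-$ and $(1-\tilde\zeta(A))\delta_0+\tilde\zeta_+$ have the same moments up to degree $2k$. Their common mass lies in $[1,3/2]$. Normalizing them gives $\mathsf p^+$ and $\mathsf p^-$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\Xi_t$ be the flow of $\dot u=v(u)$. Along \eqref{eq:example} we have $x_1(t)=\Xi_{L\int_0^tx_2}(x_1(0))$. The flow $\Xi_t$ is odd, and for $u\in[0,1]$,
\begin{equation}\label{eq:Xi}
0\le\Xi_t(u)\le\min\{1,ue^{t_+}\}\quad(t\in\R),\qquad \Xi_t(u)\ge e^{-1}\min\{1,ue^t\}\quad(t\ge0).
\end{equation}
For the lower bound, integrate $\frac d{dt}\log\Xi_t(u)\ge1-2u^2e^{2t}$ while $ue^t\le1$, and use monotonicity afterwards. Let $H(z)=\min\{1,(x_1)_+\}$.

\paragraph{Exact trajectories.}
For $x\in\Omega$ we claim that
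\begin{equation}\label{eq:G}
\int_0^\infty e^{-\alpha t}H(\Psi_t(1,x))\,dt\le\frac{(x_1)_+}\alpha+(1+x_2)^8\,I((x_1)_+).
\end{equation}
This follows at once from \eqref{eq:Xi} if $x_1\le0$, $x_2\ge0$ or $x_2=-1$. Otherwise $x_2=-\tanh(\alpha_0T')$ for some $T'>0$, and $x_2(t)=\tanh(\alpha_0(t-T'))$. Then $\int_0^tx_2\le(t-2T')_+$, so the left side is at most $x_1/\alpha+e^{-2\alpha T'}I(x_1)$. Finally, $e^{-2\alpha T'}\le e^{-16\alpha_0T'}\le(1+x_2)^8$.

\paragraph{Triples with one jump.}
Let $\xi\in(0,1]$ and $\sigma=e^{-\alpha T}\in(0,1]$, with $\sigma=1$ if $\alpha>L$. Let $\mathsf p^\pm\in\mathcal P([-1,1])$ with $\mathsf p^+(\{\xi\})\ge1/3$. Consider the curves $t\mapsto\Psi_{t-T}(\sigma,u,0)$. We give $u$ the law $\mathsf p^-$ at $t=0$ and for $t<T$, and the law $\mathsf p^+$ for $t>T$. Let $\mu_0$ and $\nu$ be the resulting initial and discounted occupation measures, and let $\nu_\T=0$. Integration along the curves gives
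\begin{equation}\label{eq:jump}
\int\cL\phi\,d\nu+\int\phi\,d\mu_0=\sigma\int\phi(\sigma,u,0)\,d(\mathsf p^--\mathsf p^+)(u).
\end{equation}
Since $\int_0^t\tanh(\alpha_0t')\,dt'\ge(t-C)_+$, estimates \eqref{eq:Xi} and \eqref{eq:Delta} give
\[
\int H\,d\nu\ge c\,\sigma\omega(\xi).
\]
The measure $\mu_0$ is carried by $\{x_2=\bar x_2\}$, where $\bar x_2=-\tanh(\alpha_0T)$ and $(1+\bar x_2)^8\le256\sigma^2$. Also, $\int H\,d\mu_0\le\sigma^{-1/a}\int|u|\,d\mathsf p^-$.

\paragraph{Distance to any ensemble.}
Given $\eta$, put
\[
Y=\|\mu_0-\mu_0^\eta\|_*+\sigma^{-1/a}\int|u|\,d\mathsf p^- .
\]
Then $\int(x_1)_+\,d\mu_0^\eta\le Y$ and $\int(x_2-\bar x_2)_+\,d\mu_0^\eta\le2Y$. On $\Omega$ we have $(1+x_2)^8\le256\sigma^2+C(x_2-\bar x_2)_+$. The function $I$ is bounded, concave and nondecreasing. So \eqref{eq:G} and Jensen's inequality give $\int H\,d\nu^\eta\le C(Y+\sigma^2\omega(Y))$. Consequently
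\[
c\,\sigma\omega(\xi)\le d(\m,\m^\eta)+C\big(Y+\sigma^2\omega(Y)\big).
\]
In all cases $\omega(\xi\sigma^{-1/a})\le\omega(\xi)/\sigma$. If $c_1\le1$ and $Y\le c_1\min\{\sigma\omega(\xi),\xi\sigma^{-1/a}\}$, submultiplicativity of $\omega$ therefore gives $Y+\sigma^2\omega(Y)\le(c_1+\omega(c_1))\sigma\omega(\xi)$. We can thus fix $c_1\in(0,1]$, depending only on $\alpha$ and $L$, such that
\begin{equation}\label{eq:dichotomy}
Y\le c_1\min\{\sigma\omega(\xi),\,\xi\sigma^{-1/a}\}\quad\Longrightarrow\quad d(\m,\m^\eta)\ge c\,\sigma\omega(\xi).
\end{equation}

\paragraph{Parts (a) and (b).}
Take $\mathsf p^-=\delta_0$, $\mathsf p^+=\delta_\xi$ and $\xi=\eps/\sigma$. By \eqref{eq:jump} the defect is at most $\eps$, and $Y=\|\mu_0-\mu_0^\eta\|_*\le d(\m,\m^\eta)$.

With $\sigma=1$, the implication \eqref{eq:dichotomy} proves the first claim of (a). For the second claim, take $\sigma=1$ if $\alpha>L$ and $\sigma=(\log(e/\eps))^{-1/2}$ if $\alpha=L$. Both terms of the minimum are then comparable to $\omega(\eps)$. So $d(\m,\m^\eta)\ge c\,\omega(\eps)$ whether or not the premise of \eqref{eq:dichotomy} holds.

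For (b), take $\sigma=(\eps/\kappa)^{1/p}$. Then $\xi\sigma^{-1/a}=\kappa\le\sigma\omega(\xi)=\eps^a(\eps/\kappa)^{(1-a)/p}$, and \eqref{eq:dichotomy} applies.

\paragraph{Part (c).}
Take $\xi=c_1/(8k)$, $\sigma=(\xi/\omega(\xi))^{1/p}$, and $\mathsf p^\pm$ from Lemma~\ref{lem:match}. By \eqref{eq:jump}, the moments of $\m$ form a feasible point of order $k$. Both terms of the minimum equal $\Delta(\xi)$, and
\[
Y\le d(\m,\m^\eta)+4k\xi^2\sigma^{-1/a}=d(\m,\m^\eta)+\tfrac12c_1\Delta(\xi).
\]
Hence either $d(\m,\m^\eta)>\frac12c_1\Delta(\xi)$ or \eqref{eq:dichotomy} applies. In both cases $d(\m,\m^\eta)\ge c\,\Delta(1/k)$.
\end{proof}

\section{Conclusion and perspectives}
The superposition principle of \cite{SK} is the endpoint $\eps=0$ of a stability estimate whose optimal order is now known for every discount factor. For small $\alpha/L$, allowing the initial measure to move almost doubles the exponent. The principle also holds, with an optimal error, for the pseudo-moments produced by a finite relaxation.

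Our optimality statements are worst-case statements in the bounded Lipschitz distance. We do not claim that Theorem~\ref{thm:moment}(b) is optimal, and the relaxation value for a fixed polynomial objective may converge faster. Finding that rate, and extending the two-sided estimate to controlled systems, are natural next steps.

\appendix

\section{Proof of Proposition~\ref{prop:aux}}\label{app:aux}

We first construct a function $V$ on $[-2,2]\times\Omega$ that satisfies the dynamic programming inequality
\begin{equation}\label{eq:DP}
V(z)\ge\int_0^ue^{-\alpha t}h_1(\Psi_t(z))\,dt+e^{-\alpha u}V(\Psi_u(z))\qquad(u\ge0).
\end{equation}
We then regularize and extend it.

\paragraph{The forward function.}
Define
\[
V^+(z)=\max_{\tau\in[0,\infty]}\Big(\int_0^\tau e^{-\alpha t}h_1(\Psi_t(z))\,dt+e^{-\alpha\tau}h_2(\Psi_\tau(z))\Big).
\]
This function satisfies \eqref{eq:DP} and $V^+\ge h_2$. Both $|V^+|$ and its Lipschitz constant in $s$ are at most $1+1/\alpha$. With $u=\|x-x'\|$, Assumption~\ref{ass:flow} and \eqref{eq:Delta} give
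\[
|V^+(s,x)-V^+(s,x')|\le CI(u)+C\sup_{t\ge0}e^{-\alpha t}\min\{1,ue^{Lt}\}\le C\omega(u).
\]
In case (F) we take $V=V^+$.

\paragraph{The backward function.}
In case (T), for $s=e^{-\alpha t}\in(0,2]$ and $x\in\Omega$, define
\[
V^-(s,x)=\frac1s\Big(m-h_0(1,\Phi_{-t}(x))-\int_0^te^{-\alpha u}h_1(e^{-\alpha u},\Phi_{u-t}(x))\,du\Big).
\]
This function satisfies \eqref{eq:DP} with equality. For $s\le1$ and all $\tau$ we have $m\ge J_h(\Phi_{-t}(x),t+\tau)$, which means that
\begin{equation}\label{eq:order}
V^-\ge V^+\qquad\text{on }(0,1]\times\Omega .
\end{equation}
The bracket in the definition of $V^-$ is bounded by $Cw$. It is $Cw$-Lipschitz in $t$, because $f$ is bounded on $\Omega$. It is $Cwe^{L|t|}$-Lipschitz in $x$, by Assumption~\ref{ass:flow}. Therefore
\[
|V^-|\le Cw/s,\qquad |\partial_sV^-|\le Cw/s^2,\qquad \operatorname{Lip}V^-(s,\cdot)\le Cws^{-p}.
\]

\paragraph{Gluing.}
Still in case (T), let $\chi(s)=\min\{1,(s/\sigma-1)_+\}$ and
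\[
V=\chi V^-+(1-\chi)V^+ .
\]
For $s\le\sigma$, we have $V=V^+$ along the whole forward orbit, so \eqref{eq:DP} holds. For $s>\sigma$, combine the inequalities \eqref{eq:DP} for $V^-$ and $V^+$ with weights $\chi(s)$ and $1-\chi(s)$. It remains to note that, at the point $\Psi_u(z)$,
\[
\chi(s)V^-+(1-\chi(s))V^+-V=\big(\chi(s)-\chi(e^{-\alpha u}s)\big)(V^--V^+)\ge0 .
\]
Indeed, the first factor is nonnegative, and it vanishes unless $e^{-\alpha u}s<2\sigma\le1$, where \eqref{eq:order} applies. So $V$ satisfies \eqref{eq:DP}.

\paragraph{Estimates on $V$.}
By concavity, $\omega(u)\le\omega(r)+u\,\omega(r)/r$. Also, $\omega(r)/r\le2^p\Lambda(s)$ for $s\le2\sigma$. Hence in both cases there is a constant $C_1$ such that
\begin{gather}
|V|\le C_1w/\hat s,\qquad |\partial_sV|\le C_1w/\hat s^2,\label{eq:V1}\\
|V(s,x)-V(s,x')|\le C_1\big(\Lambda(s)\|x-x'\|+\omega(r)\mathbf 1_{\{s\le2\sigma\}}\big).\label{eq:V2}
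\end{gather}
Moreover,
\begin{equation}\label{eq:V3}
V(1,x)+h_0(1,x)=m(x),\qquad V\ge h_2-Cw(s-1)_+ .
\end{equation}
The last inequality follows from $V\ge V^+\ge h_2$ for $s\le1$, and then from \eqref{eq:V1} for $s>1$.

\paragraph{Regularization.}
Let $K=\max\{2C_1,2^p,1/\alpha\}$, so that $K\Lambda\ge1$ on $[-2,2]$. Let $B(s)=Kw(1+1/\hat s)$. For $z\in S$ define
\[
W(s,x)=\min\Big\{B(s),\ \min_{x'\in\Omega}\big(V(s,x')+K\Lambda(s)\|x-x'\|\big)\Big\}.
\]
Extend $W$ to $\R^N$ by $W(s,x)=W(\pm2,x)$ for $\pm s>2$.

\paragraph{Proof of (i).}
Clearly $|W|\le Cw/\hat s$ on $S$, and $W(s,\cdot)$ is $K\Lambda(s)$-Lipschitz. Fix $x$ and $x'$, and consider the Lipschitz function
\[
s\mapsto\min\{B(s),\,V(s,x')+K\Lambda(s)\|x-x'\|\}.
\]
Where the second term is the smaller one, $K\Lambda\|x-x'\|\le B+|V|\le Cw/\hat s$. Since $|\Lambda'|\le p\Lambda/\hat s$, the derivative of this function is bounded a.e.\ by $Cw/\hat s^2$. The bound passes to the infimum over $x'$. Finally, $w/\hat s^2\le C\Lambda$, because $\hat s\in[1,2]$ in case (F), while $p\ge2$ and $\hat s\le 2$ in case (T). Since $w/\sigma\le\omega(r)/r=\max\Lambda$, this proves (i).

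\paragraph{Proof of (ii).}
Let $z$ be a point of differentiability of $W$ with $|s|<2$ and $s\ne\sigma$. If $W(z)=B(s)$, then $\nabla W(z)=\nabla B(z)$, since $W\le B$. Hence $\cL W=\cL B\le-\alpha Kw\le-1\le-h_1$ at $z$.

Otherwise, let $x^*$ attain the inner minimum and put $z^*=(s,x^*)$. Compare $x^*$ with a point of $\Omega$ nearest to $x$, and use \eqref{eq:V2} with $C_1\le K/2$. This gives
\begin{equation}\label{eq:minimizer}
K\Lambda(s)\|x-x^*\|\le3K\Lambda(s)\dist(x,\Omega)+2C_1\omega(r)\mathbf 1_{\{s\le2\sigma\}} .
\end{equation}
The point $\Phi_u(x^*)$ lies in $\Omega$, so it is a competitor in the definition of $W(\Psi_u(z))$. We also have $\Lambda(e^{-\alpha u}s)\le e^{p\alpha u}\Lambda(s)$. By \eqref{eq:DP} and Gr\"onwall's inequality, for $u\ge0$,
\[
W(\Psi_u(z))\le e^{\alpha u}\Big(V(z^*)-\int_0^ue^{-\alpha t}h_1(\Psi_t(z^*))\,dt\Big)+e^{(p\alpha+\operatorname{Lip}f)u}K\Lambda(s)\|x-x^*\| ,
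\]
with equality at $u=0$. Taking right derivatives at $u=0$ gives
\[
F\cdot\nabla W(z)\le\alpha V(z^*)-h_1(z^*)+C\Lambda(s)\|x-x^*\| .
\]
Now $V(z^*)\le W(z)$ and $h_1(z)-h_1(z^*)\le\|x-x^*\|\le K\Lambda(s)\|x-x^*\|$. So (ii) follows from \eqref{eq:minimizer}.

\paragraph{Proof of (iii) and (iv).}
Statement (iii) follows from \eqref{eq:V3}, because $B\ge1\ge h_2$ and $K\Lambda\ge1\ge\operatorname{Lip}h_2$. For (iv), note that $W(1,x_0)\le V(1,x_0)=m(x_0)-h_0(1,x_0)$. The function $W+h_0$ is $Cw$-Lipschitz on $\{s\ge1/2\}$, which proves (iv) there. For $s<1/2$, use $|W+h_0|\le Cw/\sigma$, $|m|\le Cw$ and $\|z-(1,x_0)\|\ge1/2$. \qed

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

We take $k\ge\max\{2D,48N\}$, so that $\lambda\ge1$. Until the last paragraph, $\ell$ stands for any of the three functionals. A function of $z$ and $k$ is \emph{negligible} if it is bounded by $C_jk^{-j}(1+\|z\|)^{-j}$ for every $j$.

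\paragraph{Extension to power series.}
The test function $1$ shows that all three masses are at most $\max\{1,1/\alpha\}$. For each coordinate $y_i$ we have $\ell((1-y_i^2)u^2)\ge0$ when $\deg u<k$. For the clock this follows from $1-s^2=(1-s)^2+2s(1-s)$. Induction gives $\ell(y^{2\bi})\le\ell(1)$ for $|\bi|\le k$. The Cauchy--Schwarz inequality then gives $|\ell(y^\bi)|\le\ell(1)$ for $|\bi|\le2k$.

Extend $\ell$ to power series $G=\sum G_\bi y^\bi$ by setting $\ell(y^\bi)=0$ for $|\bi|>2k$, and put $\|G\|_{\mathcal A}=\sum|G_\bi|2^{|\bi|}$. This norm is submultiplicative and dominates the supremum on $[-1,1]^N$. For a fixed polynomial $P$,
\begin{equation}\label{eq:wiener}
|\ell(PG)|+|\ell(P\,\partial_iG)|\le C\|G\|_{\mathcal A}.
\end{equation}
The extension involves only finitely many derivatives at $y=0$. It therefore commutes with the integrations and differentiations in $z$ used below.

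\paragraph{Truncation.}
Let $u$ be a Schwartz function of at most $N$ variables whose Fourier transform is supported in the cube with sides $[-1,1]$. It is entire, and integration by parts in the Fourier integral gives $|\partial^\bi u(z)|\le C_j2^{|\bi|}(1+\|z\|)^{-j}$ for all $\bi$ and $j$. Summing Taylor coefficients, we find that $y\mapsto u(\lambda(z-y))$ has norm at most
\[
C_j\,e^{4N\lambda}(1+\|z\|)^{-j},
\]
and that its part of degree greater than $k/2$ has norm at most
\[
C_j\,2^{-k/2}e^{8N\lambda}(1+\|z\|)^{-j}.
\]
Now $2^{-k/2}e^{12N\lambda}=2^{-k/2}e^{k/4}$ decays exponentially. Hence this tail is negligible, and so is $\|q_z^2-\pi_z^2\|_{\mathcal A}$.

\paragraph{Proof of (i), (iii) and (iv).}
Define
\[
R(z)=\sum_{|\bi|\le D}\ell\big((\lambda(y-z))^{2\bi}\pi_z^2\big).
\]
All terms are nonnegative, and the term $\bi=0$ is $\rho(z)$. For $u=(\lambda(y-z))^\bi$ with $1\le|\bi|\le D$, positivity gives $2|\ell(u\pi_z^2)|\le\ell((1+u^2)\pi_z^2)\le R(z)$. Expanding $P(y)-P(z)$ in powers of $y-z$ proves the first estimate in (i).

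For the remaining statements, \eqref{eq:wiener} lets us replace $\pi_z^2$ by $q_z^2$ with a negligible error. The second estimate in (i) then follows from $\int q_z(y)^2dz=1$. Statement (iii) follows from $\int\|z-y\|q_z(y)^2dz=C/\lambda$. Statement (iv) follows by integration by parts in $z$ from
\[
\ell(F\cdot\nabla_yq_z^2)=-\operatorname{div}_z\ell(Fq_z^2).
\]

\paragraph{Proof of (ii).}
Up to a negligible error, $R(z)=\ell(\lambda^NE(\lambda(z-y)))$, where $E(u)=q(u)^2\sum_{|\bi|\le D}u^{2\bi}$. This is a nonnegative Schwartz function whose Fourier transform is supported in $[-1,1]^N$. Integration in $z$ gives $\int R\le C$.

Let $E_i$ be the $i$th marginal of $E$; its Fourier transform is supported in $[-1,1]$. Up to a negligible function of $z_i$, the $i$th marginal of $R$ is $\ell(\lambda E_i(\lambda(z_i-y_i)))$. Truncating and adding a negligible constant, we find a polynomial $\psi(y_i)$, depending on $z_i$, with these properties:
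\begin{itemize}
\item it has degree at most $k/2$ and is nonnegative on $[-1,1]$;
\item it differs negligibly from $\lambda E_i(\lambda(z_i-y_i))$ on $[-1,1]$;
\item $\ell(\psi)$ differs negligibly from the $i$th marginal of $R$ at $z_i$.
\end{itemize}
By the Markov--Luk\'acs theorem, a polynomial of degree $j$ that is nonnegative on $[b,b']$ equals $\Sigma_0+(y-b)(b'-y)\Sigma_1$, with sums of squares $\Sigma_0,\Sigma_1$ and both terms of degree at most $j+1$. Hence $\ell(\psi)\le\ell(1)\max_{[-1,1]}\psi$, which is negligible for $|z_i|\ge2$. On $Q^c$, the coordinate of largest modulus satisfies $|z_i|>2$ and $\|z\|\le\sqrt N|z_i|$. Summing over $i$ proves the tail bound.

\paragraph{Proof of (v).}
Now let $\ell$ be the occupation functional, and let $\psi$ be the polynomial above for the clock coordinate, which we index by $0$. The polynomial $\phi(s)=\int_0^1\psi(us)\,du$ is nonnegative on $[0,1]$, so $\ell_\T(\phi)\ge0$ by the Markov--Luk\'acs theorem. Since $\cL\phi=-\alpha(s\phi)'=-\alpha\psi$, the truncated Liouville equation gives
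\[
\alpha\,\ell(\psi)=\phi(1)-\ell_\T(\phi)\le\int_0^1\psi .
\]
Thus, up to a negligible term, $\bar R(s)\le\alpha^{-1}\int_0^1\lambda E_0(\lambda(s-s'))\,ds'$. The right side is bounded by a constant. Its integral over $s<0$ is at most $(\alpha\lambda)^{-1}\int|u|E_0(u)\,du\le C/k$. \qed

\end{document}
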